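\documentclass[letterpaper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BIS}{\#\mathbf{BIS}}
\newcommand{\NP}{\mathbf{NP}}
\DeclareMathOperator{\artanh}{artanh}

\title[A sharp impurity threshold]{A Sharp Impurity Threshold for Antiferromagnetic Ising Models on Random Regular Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many external fields an adversary must change to make approximate counting hard on a random regular bipartite graph.
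Start from the antiferromagnetic Ising model with degree $\Delta\ge3$, edge interaction $\beta\in(0,1)$ and any noncritical uniform field.
The adversary inspects the graph and then changes the field at $n^a$ of its $n$ vertices.
Let $\theta=(1-\sqrt\beta)/(1+\sqrt\beta)$.
When $(\Delta-1)\theta^2>1$, there is a computational transition at $a_*=\ln(1/\theta)/\ln((\Delta-1)\theta)$.
For $a<a_*$, a deterministic polynomial-time algorithm approximates the partition function to any inverse-polynomial accuracy, on both sides of the tree uniqueness threshold.
For $a>a_*$, the problem is $\BIS$-hard on almost every graph, even with bounded fields.
When $(\Delta-1)\theta^2\le1$, the algorithm works for every $a<1$.
On random regular graphs without a bipartition, with a background field in the uniqueness regime, the same exponent separates an FPTAS from $\NP$-hardness.
\end{abstract}

\maketitle

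\section{Introduction}
The \emph{Ising model} is the spin system in which the link between phase transitions and computational complexity is best understood.
We use its subgraph form and let the field vary from vertex to vertex.
For a graph $G=(V,E)$, fugacities $\bl=(\lambda_v)_{v\in V}$ and an edge interaction $\beta$, the \emph{partition function} is
\[
Z_G(\bl,\beta)=\sum_{A\subseteq V}\beta^{|E(G[A])|}\prod_{v\in A}\lambda_v .
\]
Throughout, $0<\beta<1$, so the model is \emph{antiferromagnetic}.

For a uniform field $\lambda$ and worst-case $\Delta$-regular graphs, the complexity of approximating $Z_G$ is governed by uniqueness on the $\Delta$-regular tree.
There is an FPTAS in the uniqueness regime~\cite{Wei06,SST14,LLY13}.
In the non-uniqueness regime the problem is $\NP$-hard~\cite{SS14,GSV16}, and on bipartite graphs it is $\BIS$-hard except at zero field~\cite{CGG16}.
Here $\BIS$ is the problem of approximately counting independent sets in bipartite graphs.

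Random regular bipartite graphs escape this barrier.
For large $\Delta$, the hard-core model on them is tractable at every fugacity~\cite{JKP20,KOT26}.
For the Ising model, Li and Yang~\cite{LY26} give an FPRAS when $\Delta$ is large, $\lambda$ is small and $\lambda(1-\beta)\lesssim\Delta^{-1/2}$.
They ask whether all uniform fields and interactions are tractable.
Another range is treated in~\cite{GKSW26}, and zero field is settled at every temperature in~\cite{LLWY26}.

These results concern a field that is the same at every vertex.
Conditioning on spins, or adding local data to the model, creates fields that are not uniform and that may depend on the graph.
Given a \emph{background} fugacity $\lambda$, call $v$ an \emph{impurity} if $\lambda_v\ne\lambda$.
We measure how robust the tractability of typical graphs is by asking:
\begin{center}
\emph{How many impurities, placed with full knowledge of the graph, does it take\\ to make approximate counting hard on a random regular bipartite graph?}
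\end{center}

The answer is a power of the number of vertices, and we find the exponent. Define
\begin{equation}\label{eq:exponent}
\theta=\frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad
a_*=\begin{cases}\dfrac{\ln(1/\theta)}{\ln((\Delta-1)\theta)}&\text{if }(\Delta-1)\theta^2>1,\\[2mm]
1&\text{otherwise.}\end{cases}
\end{equation}
We call $\lambda$ \emph{critical} if $(\lambda,\beta)$ lies on the tree uniqueness threshold.
For each $\beta$ and $\Delta$, at most two values of $\lambda$ are critical.

\begin{theorem}\label{thm:bip}
Fix $\Delta\ge3$, rationals $\beta\in(0,1)$ and $\lambda>0$, and $a\in[0,1)$.
The following hold with high probability\footnote{That is, with probability tending to $1$ as $n\to\infty$. The event depends only on $G$ and covers all fields at once.} over the random $\Delta$-regular bipartite graph $G$ on $n$ vertices.
\begin{enumerate}
\item Suppose that $a<a_*$ and that $\lambda$ is not critical.
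For every fixed $C$, a deterministic polynomial-time algorithm computes an $n^{-C}$-approximation to $Z_G(\bl,\beta)$ for every positive rational $\bl$ with at most $n^a$ impurities.
In the uniqueness regime there is an FPTAS.
\item Suppose that $a>a_*$.
Computing a $(1/n)$-approximation to $Z_G(\bl,\beta)$ for every $\bl$ with at most $n^a$ impurities is $\BIS$-hard under randomized reductions.
This holds even if all fugacities lie in $[1/\Lambda,\Lambda]$, for a constant $\Lambda$.
\end{enumerate}
\end{theorem}

Part (2) has the following precise meaning.
There are a constant $c>0$ and a randomized polynomial-time reduction that works on each typical $G$.
Given any bipartite graph on at most $n^c$ vertices, it makes two queries about $G$ and returns an $n^{-c}$-approximation to the number of independent sets, with probability $1-o(1)$.
Since $G$ can be sampled, an algorithm as in part (1) for some $a>a_*$ would give an FPRAS for $\BIS$.

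For example, when $\Delta=9$ and $\beta=1/9$, the transition occurs at $n^{1/2}$ impurities.
The exponent does not depend on $\lambda$, so it is the same on both sides of the uniqueness threshold.
It reaches $1$ at the Kesten--Stigum threshold $(\Delta-1)\theta^2=1$.
With no impurities, part (1) answers the question of~\cite{LY26}, to inverse-polynomial accuracy, for all $\Delta\ge3$ and all noncritical parameters with $\beta>0$.

Without a bipartition, the same exponent marks the onset of $\NP$-hardness.

\begin{theorem}\label{thm:reg}
Fix $\Delta,\beta,\lambda,a$ as above.
The following hold with high probability over the random $\Delta$-regular graph $G$ on $n$ vertices.
\begin{enumerate}
\item If $a<a_*$ and $(\lambda,\beta)$ is in the uniqueness regime, there is an FPTAS for $Z_G(\bl,\beta)$ with at most $n^a$ impurities.
\item If $a>a_*$, then for some $c>0$, approximating $Z_G(\bl,\beta)$ within a factor $\exp(n^c)$ is $\NP$-hard under randomized reductions, even with at most $n^a$ impurities and bounded fugacities.
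The same holds for the zero-field model on graphs obtained from $G$ by deleting at most $n^a$ vertices.
\end{enumerate}
\end{theorem}

\subsection{Overview of techniques}
Write $d=\Delta-1$ and $\theta=d^{-\tau}$.
Two typical vertices are joined by about $n^b$ paths of length $(1+b)\log_dn$.
If the fields along these paths are neutral, their total influence is about $n^{b-\tau(1+b)}$.
This exceeds $1$ exactly when $b>\tau/(1-\tau)$.
We show that such bundles of paths suffice to encode hard instances, and that no arrangement of fewer impurities can sustain long-range influence.

\subsubsection*{\bf Weighted walks}
A subgraph on $n^a$ vertices has an almost balanced fractional orientation.
The orientation divides every non-backtracking walk into ascending, descending and flat parts, and the flat parts must be long.
Measuring the three parts in the $\ell_{1/\tau}$ norm gives the exponent $a_*$.
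A closure argument then handles walks through the background.

\subsubsection*{\bf Confinement within a phase}
In the non-uniqueness regime, the tree recursion contracts only near its two stable fixed points.
We show that a deviation from the fixed point must be supported by a branching family of further deviations.
Small sets in a random graph cannot sustain such families.
Hence the damage done by the impurities stays inside one deterministic set of size $n^{a+o(1)}$.

\subsubsection*{\bf Simulation}
Above the threshold, bundles of paths act as wires of adjustable strength.
We use them to build collective spins and to couple these spins in any prescribed way.

\subsection{Related works and discussion}
On random regular graphs without a bipartition, the zero-field antiferromagnet is tractable up to the Kesten--Stigum threshold~\cite{BHL26,CWZ26,GSZ26}, which is conjectured to be optimal.
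Theorem~\ref{thm:reg} proves hardness at every temperature beyond that threshold once $o(n)$ vertices may be deleted.
It does not settle the conjecture for the intact graph.
Koehler, Lee and Risteski~\cite{KLR22} allow arbitrary fields when $\artanh\theta<1/(4\sqrt{\Delta-1})$, whereas our algorithm works at every temperature.
Random fields are studied in~\cite{HLP21}, and adversarial vertices in community detection in~\cite{DOHS23}.
Hardness on prescribed graphs is studied in~\cite{CSH08}, where the edge interactions are part of the input. Here they are fixed.

We use several known ideas.
The algorithm is Weitz's recursion~\cite{Wei06}, with the potential of~\cite{LLY13} in the uniqueness regime.
Deducing local structure from a maximal magnetization follows~\cite{MMS12,SS14}, and doubly exponential tails for tree messages appear in~\cite{Sly10}.
Our second moment bound for bundles is in the style of~\cite{Lyo89}.
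Encoding a spin by the phase of a gadget follows~\cite{Sly10,CGG16}; see~\cite{GSV26} for mean-field gadgets.
The link between $\BIS$ and ferromagnets with mixed fields is due to~\cite{GJ07}.

Some cases remain open.
We do not treat $a=a_*$ or $\beta=0$.
Our algorithms exclude critical backgrounds, and non-uniqueness backgrounds on non-bipartite graphs.
In the bipartite non-uniqueness regime we obtain every inverse-polynomial accuracy, which is weaker than an FPTAS.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} collects the tools we need.
Section~\ref{sec:walks} bounds weighted walks, and Section~\ref{sec:phases} studies the two phases in the presence of impurities.
The algorithms are given in Section~\ref{sec:alg} and the reductions in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The graph $G$ has $n$ vertices in total. If it is bipartite, its sides are $V_L$ and $V_R$.
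We put $d=\Delta-1$ and $\tau=\log_d(1/\theta)$, so that $a_*=\tau/(1-\tau)$ when $\tau<1/2$.
Implicit constants depend only on the fixed parameters, and $n$ is large.
An \emph{$\eps$-approximation} has relative error at most $\eps$.
Real numbers are computed to polynomially many bits.

A directed edge $e=(u,v)$ has \emph{head} $v$ and reversal $\bar e=(v,u)$.
Its \emph{successors} are the edges $(v,w)$ with $w\ne u$.
A \emph{walk} is a sequence of directed edges, each a successor of the previous one; thus all walks are non-backtracking.
The \emph{descendants of $e$ at depth $j$} are the last edges of the walks $e,e_1,\dots,e_j$, counted with multiplicity.
For a subgraph $H$, the matrix $B_H$ has $B_H(e,e')=1$ if $e'$ is a successor of $e$ in $H$, and $0$ otherwise.

We work with spins. For a graph $H$ and fields $\bh=(h_v)$, let
\[
Z_H(\bh)=\sum_{\sigma\in\{\pm1\}^{V(H)}}\exp\Big(-J\sum_{uv\in E(H)}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big),\qquad \tanh J=\theta .
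\]
Appendix~\ref{app:equiv} gives the translation. The background fugacity $\lambda$ corresponds to a field $h$.

\subsection{Useful facts about ferromagnets}
On a bipartite graph, reversing the spins on one side makes the model ferromagnetic.
We use the following facts about ferromagnetic Ising models; for the first three, see~\cite{Gri06}.
\begin{itemize}
\item[(F1)] Raising fields or boundary spins increases the probability of every increasing event.
\item[(F2)] At zero field, $\E[\sigma_u\sigma_v]$ is nonnegative and does not decrease when edges are added.
\item[(F3)] At zero field and coupling $J$, $\E[\sigma_u\sigma_v]$ is at least the probability that $u$ and $v$ are connected in bond percolation with parameter $\theta$.
\item[(F4)] At zero field and with arbitrary nonnegative couplings, the partition function has an FPRAS~\cite{JS93}. By identifying $u$ with $v$, one can also estimate $\E[\sigma_u\sigma_v]$ to any inverse-polynomial additive error.
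\end{itemize}

\subsection{The tree recursion}
Let $g(x)=\artanh(\theta\tanh x)$, with $g(\pm\infty)=\pm J$. Then
\begin{equation}\label{eq:gprime}
g'(x)=\frac{\sinh2J}{\cosh2J+\cosh2x}=k(g(x))\le\theta,\qquad\text{where }\ k(y)=\frac{\cosh2J-\cosh2y}{\sinh2J}.
\end{equation}
The \emph{message} of a vertex $v$ in a model $\nu$ is $x(\nu,v)=\artanh\E_\nu[\sigma_v]$.
Let $u_1,u_2,\dots$ be the neighbors of $v$.
Obtain $\nu_j$ by deleting all edges at $v$, adding $-J$ to the field of $u_i$ for $i<j$, and adding $J$ for $i>j$.
A telescoping product gives Weitz's recursion~\cite{Wei06}:
\begin{equation}\label{eq:weitz}
x(\nu,v)=h_v-\sum_jg\big(x(\nu_j,u_j)\big).
\end{equation}
The nodes of its recursion tree are the self-avoiding paths from $v$.
An added field $\pm J$ acts like a child with message $\mp\infty$.
So every non-root node can be viewed as having its original field and $d$ children.

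Let $x_0$ be the solution of $x=h-dg(x)$.
The background is in the \emph{uniqueness regime} if $dg'(x_0)<1$, is \emph{critical} if $dg'(x_0)=1$, and is in the \emph{non-uniqueness regime} otherwise.
By~\eqref{eq:gprime}, the function
\[
\Gamma(y)=d^2g'(h-dy)\,k(y)
\]
is strictly log-concave on $(-J,J)$.
The next lemma is essentially from~\cite{LLY13}; a proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:contraction}
In the uniqueness regime there is $\alpha<1$ such that, for all $x_1,\dots,x_d\in[-\infty,\infty]$ and $x=h-\sum_ig(x_i)$, we have $\sum_i\sqrt{g'(x)g'(x_i)}\le\alpha$.
\end{lemma}

\subsection{Random regular bipartite graphs}
Unless we specify otherwise, statements about $G$ hold for both random regular and random regular bipartite graphs.
We prove them in the pairing model, in which $\Delta$ half-edges per vertex are matched uniformly (across the two sides, in the bipartite case).
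An event of probability $o(1)$ there has probability $o(1)$ for the uniform simple graph~\cite{Wor99}.

A graph is \emph{$\ell$-sparse} if each of its subgraphs with $k$ vertices has at most $(1+1/\ell)k$ edges.
The sharp constant in the following first moment bound matters for us. The proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sparse}
For every $\eps>0$ there is $\ell_\eps$ such that the following hold with high probability.
\begin{enumerate}
\item For every integer $\ell\ge\ell_\eps$, every subgraph with at most $nd^{-(1+\eps)\ell}$ vertices is $\ell$-sparse.
\item Every ball of radius $\frac1{10}\log_dn$ contains at most one cycle.
\item Only $n^{o(1)}$ vertices have a cycle in their ball of radius $\sqrt{\ln n}$.
\end{enumerate}
\end{lemma}

Now let $G$ be bipartite and let the background be in the non-uniqueness regime.
Let $x^-<x_0<x^+$ be the smallest and largest fixed points of
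\[
F(x)=h-dg(h-dg(x)).
\]
Put $m_L=\tanh(h-\Delta g(x^-))$ and $m_R=-\tanh(h-\Delta g(x^+))$, so that $m=(m_L+m_R)/2>0$.
After reversing the spins on $V_R$, let $M_L$, $M_R$ and $M$ be the average spins on $V_L$, $V_R$ and $V$.
The following known description of the phases combines the first moment analysis of~\cite{GSV16} with the second moment analysis of~\cite{GSV15}; see also~\cite{SS14}.

\begin{proposition}\label{prop:phases}
For every $\delta>0$ there is $c>0$ such that the following holds with high probability for the model without impurities.
Except with Gibbs probability $\e^{-cn}$, the pair $(M_L,M_R)$ is within $\delta$ of $(m_L,m_R)$ or of $(-m_R,-m_L)$.
Each of these two windows has Gibbs probability $\e^{-o(n)}$.
\end{proposition}

\section{Walks on Random Regular Graphs}\label{sec:walks}

This section contains the combinatorial core of the algorithm and does not involve spins.
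Throughout, we assume the conclusions of Lemma~\ref{lem:sparse} for a sufficiently small $\eps$.

\subsection{Walks in small subgraphs}

\begin{lemma}\label{lem:orientation}
Let $H$ be $\ell$-sparse.
There is a function $\omega$ from its directed edges to $[0,1]$ with the following properties.
\begin{enumerate}
\item Along a walk, $\omega$ increases by at most $1/\ell$ per step.
\item Let $\eta\in(0,1)$ and $R_t=\eta^{-1}(1+1/(\eta\ell))^t$.
Any edge can be followed by at most $R_t$ walks of $t$ edges that all have $\omega\ge\eta$.
It can be preceded by at most $R_t$ walks of $t$ edges that all have $\omega\le1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the fractional form of Hall's theorem, each edge can split a unit mass between its endpoints so that every vertex receives at most $1+1/\ell$.
Let $\omega(v,w)$ be the share of the edge $vw$ given to $v$.
Then $\omega(e)+\omega(\bar e)=1$, and hence
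\[
\sum_{e'\text{ successor of }e}\omega(e')\le1+\frac1\ell-\omega(\bar e)=\omega(e)+\frac1\ell .
\]
This gives (1).
If $\omega(e)\ge\eta$, the right side is at most $(1+1/(\eta\ell))\omega(e)$.
By induction, the final values of $\omega$ on the forward walks in (2) sum to at most $(1+1/(\eta\ell))^t$.
Each is at least $\eta$, which gives the first bound.
The second follows by reversal.
\end{proof}

In the next two lemmas we assume $\tau<1/2$ and put $p=1/\tau$.

\begin{lemma}\label{lem:subgraph}
Fix $0<b<a_*$. Every subgraph $H$ of $G$ with at most $n^b$ vertices satisfies
\[
\Big\|\sum_{t\ge0}\theta^tB_H^t\Big\|_{p\to p}\le n^{b(1-2\tau)+o(1)} .
\]
\end{lemma}
\begin{proof}
The graph $H$ is $\ell$-sparse for $\ell=\lfloor(1-b)\log_dn/(1+\eps)\rfloor$, and it has at most $K=\Delta n^b$ directed edges.
Fix a small $\eta>0$.
Call an edge \emph{low} if $\omega<\eta$, \emph{high} if $\omega>1-\eta$, and \emph{middle} otherwise.
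Let $\Pi_U$, $\Pi_D$ and $\Pi_M$ be the coordinate projections onto the non-low, non-high and middle edges. Put
\[
\mathsf U=\sum_{t\ge0}(\theta B_H\Pi_U)^t,\qquad
\mathsf D=\sum_{t\ge0}(\theta B_H\Pi_D)^t,\qquad
\mathsf M=\sum_{t\ge(1-2\eta)\ell-1}(\theta B_H\Pi_M)^t .
\]
Given a walk $e_0,e_1,\dots,e_t$, remove from $e_1,\dots,e_t$ every run of middle edges that is directly preceded by a low edge and directly followed by a high edge.
Each such run has length at least $(1-2\eta)\ell-1$.
In each remaining piece no low edge comes before a high edge, so the piece is a non-low part followed by a non-high part.
Therefore, entrywise,
\begin{equation}\label{eq:decomposition}
\sum_{t\ge0}\theta^tB_H^t\le\mathsf{UD}\sum_{i\ge0}(\mathsf{MUD})^i .
\end{equation}

A nonnegative matrix with row sums at most $r$ and column sums at most $c$ has $p\to p$ norm at most $r^{1-\tau}c^\tau$.
Let $K_t=\min\{d^t,K\}$. Lemma~\ref{lem:orientation} gives the following bounds.
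\[
\begin{array}{c|cc}
&\text{row sums}&\text{column sums}\\\hline
(B_H\Pi_U)^t&R_t&R_tK_t\\
(B_H\Pi_D)^t&dR_tK_t&dR_t\\
(B_H\Pi_M)^t&R_t&dR_t
\end{array}
\]
For the entries containing $K_t$, we bound a row or column sum both by $d^t$ and by the sum of all entries.
We have $R_t=O(1)$ for $t=O(\ln n)$, and $R_{t+1}/R_t=1+o(1)$.
Since $\theta=d^{-\tau}$, summing over $t$ gives
\[
\|\mathsf U\|=O(\ln n),\qquad\|\mathsf D\|=O(K^{1-2\tau}\ln n),\qquad\|\mathsf M\|=O\big(\theta^{(1-2\eta)\ell}\big).
\]
The condition $b<a_*$ says exactly that $b(1-2\tau)<\tau(1-b)$.
So $\|\mathsf{MUD}\|=o(1)$ when $\eps$ and $\eta$ are small, and~\eqref{eq:decomposition} proves the lemma.
\end{proof}

\subsection{Walks through the background}
Fix $\alpha<1$ and $S\subseteq V$, and let $\vec S$ be the set of directed edges with head in $S$.
A matrix $W$ is \emph{admissible} if $0\le W\le\theta B_G$ and each of its rows outside $\vec S$ sums to at most $\alpha$.
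The weight $W(\gamma)$ of a walk $\gamma$ is the product of the entries along it.
An \emph{excursion} is a walk $e_0,\dots,e_t$ with $t\ge1$ in which $e_0$ and $e_t$, and no other terms, lie in $\vec S$.

\begin{lemma}\label{lem:excursion}
Fix $a<1$. Let $|S|\le n^a$ and $\emptyset\ne T\subseteq S$.
There is a vertex set $H_T$ of size $O(|S|\ln^2n)$ with the following property.
For every admissible $W$ and every $e_0\in\vec S$, the excursions from $e_0$ that end in $T$ and visit a vertex outside $H_T$ have total weight at most $n^{2\eps}(|T|/n)^\tau$.
\end{lemma}
\begin{proof}
Let $\ell=\lfloor\log_d(n/|T|)/(1+3\eps)\rfloor$, which is $\Theta(\ln n)$.
Every subgraph with at most $|T|\ln^2n$ vertices is $\lceil(1+\eps)\ell\rceil$-sparse.
Fix an integer $j$ with $j-j/(1+\eps)>3$.

We grow a subgraph $X$, starting from the vertex set $T$ with no edges.
An \emph{approach} from $v\notin X$ is a walk of length at most $\ell$ from $v$ whose last vertex is its only vertex in $X$.
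Suppose that the approaches from some $v$ cover more than $j\ell$ vertices outside $X$.
Then we add $j$ of them to $X$ in turn, each containing a vertex not yet added.
The first adds at least as many edges as vertices.
Each later one starts and ends in the current graph and does not backtrack, so it adds more edges than vertices.
After $|T|$ such rounds, $X$ would have at most $|T|(1+j\ell)$ vertices and at least $|T|(j-2)$ more edges than vertices.
This contradicts sparsity.
So the process stops with $|X|=O(|T|\ln n)$, and then the approaches from each vertex cover $O(\ln n)$ vertices.

Each vertex now has only $(\ln n)^{O(1)}$ approaches of length $\ell$.
To see this, cut an approach into $O(1)$ pieces of length at most $\frac1{10}\log_dn$ and specify the cut vertices.
By Lemma~\ref{lem:sparse}(2), there are at most two choices for each piece.

Let $H_T$ consist of $S$, $X$, their neighbors, and the vertices of all approaches from these vertices.
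Consider an excursion that ends in $T$ and leaves $H_T$.
Each of its maximal runs of vertices outside $X$ begins in $S$ or next to $X$.
So one of these runs has at least $\ell$ vertices, and the excursion contains an approach of length $\ell$.
The possible parts before this approach have total weight at most $1+d/(1-\alpha)$.
The approach contributes at most $(\ln n)^{O(1)}\theta^\ell$, and the possible remainders have total weight at most $1$.
Finally, $\theta^\ell=O(n^{3\eps\tau}(|T|/n)^\tau)$ and $3\tau<2$.
\end{proof}

The weights arising from~\eqref{eq:weitz} depend on the whole history of a path.
To allow for this, we define for $f\ge0$
\[
(\cT f)(e)=\max\{(Wf)(e):W\text{ admissible}\}.
\]
The rows of $W$ are constrained separately, so a single $W$ attains the maximum for all $e$.

\begin{proposition}\label{prop:decay}
Fix $\theta,\alpha\in(0,1)$ and $a<a_*$.
There is $\zeta<1$ such that, with high probability, $\|\cT^t\one\|_\infty\le n\zeta^t$ for every $S$ with $|S|\le n^a$ and every $t\ge0$.
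\end{proposition}
\begin{proof}
Raising $\theta$ increases $\cT$, and $a_*$ is continuous in $\theta$, so we may assume $\tau<1/2$.
Dividing $\theta$ and $\alpha$ by a number $\zeta$ close to $1$ preserves the hypotheses and divides $\cT$ by $\zeta$.
It therefore suffices to prove $\cT^t\one\le n$.
The functions $f_0=\one$ and $f_{t+1}=\one+\cT f_t$ increase with $t$ and satisfy $\cT^t\one\le f_t\le\one+\cT f_t$.
So it suffices to show that $0\le f\le\one+Wf$, with $W$ admissible, implies $f\le n$.

Let $\|f\|$ be the $\ell_p$ norm of the restriction of $f$ to $\vec S$.
Iterate the inequality until the walk enters $\vec S$.
This gives $f\le O(1)+d\|f\|$ everywhere, and for $e\in\vec S$ it gives
\[
f(e)\le O(1)+\sum_{\gamma\text{ excursion from }e}W(\gamma)f(\gamma_{\rm end}).
\]
For $0\le j\le\log_2n$, let $T_j$ be the set of heads of the edges in $\vec S$ with $2^{-j-1}\|f\|<f\le2^{-j}\|f\|$.
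Then $|T_j|^\tau\le2^{j+1}$.
Let $H$ be the subgraph induced by $S$, its neighbors and all the sets $H_{T_j}$.
Fix $b\in(a,a_*)$; then $H$ has at most $n^b$ vertices.

By Lemma~\ref{lem:excursion}, the excursions that leave $H$ and end at an edge of level $j$ contribute at most $2n^{2\eps-\tau}\|f\|$.
Edges below the last level contribute at most $d\|f\|/n$. Hence, on $\vec S$,
\[
f(e)\le c_0+\sum_{\gamma\subseteq H}\theta^{|\gamma|}f(\gamma_{\rm end}),\qquad c_0=O(1)+n^{3\eps-\tau}\|f\|,
\]
where $|\gamma|$ is the number of steps of the excursion $\gamma$.
Distinct sequences of excursions concatenate to distinct walks, so iteration gives $f\le c_0\sum_t\theta^tB_H^t\one$ on $\vec S$.
On $H$ we have $\|\one\|_p=O(n^{b\tau})$.
Lemma~\ref{lem:subgraph} now yields $\|f\|\le c_0n^{b(1-\tau)+o(1)}$.
For small $\eps$ we have $b(1-\tau)+3\eps<\tau$, so the term in $c_0$ containing $\|f\|$ can be absorbed into the left side.
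Thus $\|f\|=O(\sqrt n)$, and $f\le n$.
\end{proof}

\subsection{Extinction of branching sets}
Fix $\ell_1\ge1$.
For a set $Y$ of directed edges, let $\Phi(Y)$ be the set of edges with at least $30$ descendants in $Y$ at depth $\ell_1$.

\begin{lemma}\label{lem:extinction}
There is $\eps_1>0$, depending on $\ell_1$, such that $|\Phi^i(Y)|\le2^{1-i}d^{\ell_1}|Y|$ for all $i\ge1$ and all $Y$ with $|Y|\le\eps_1n$.
\end{lemma}
\begin{proof}
Put $Y_j=\Phi^j(Y)$ and argue by induction on $i$.
The induction hypothesis and the trivial bound $|Y_i|\le d^{\ell_1}|Y_{i-1}|$ give $\sum_{j\le i}|Y_j|=O(|Y|)$, uniformly in $i$.
Let $H$ be the union of all walks with $\ell_1$ steps that start in $Y_0\cup\dots\cup Y_i$.
If $\eps_1$ is small, $H$ is $4\ell_1$-sparse.
Apply Lemma~\ref{lem:orientation} with $\eta=1/4$, so that $R_{\ell_1}\le4\e<11$, and let $A=\{\omega\le1/2\}$.

A walk with $\ell_1$ steps that ends outside $A$ has $\omega\ge1/4$ throughout.
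At most $10$ such walks start at a given edge, so for $j\ge1$ every edge of $Y_j$ has at least $20$ descendants in $Y_{j-1}\cap A$.
A walk with $\ell_1$ steps that starts in $A$ has $\omega\le3/4$ throughout, so at most $10$ such walks end at a given edge.
Double counting gives $|Y_j\cap A|\le|Y_{j-1}\cap A|/2$.
Hence $|Y_i|\le d^{\ell_1}|Y_{i-1}\cap A|\le2^{1-i}d^{\ell_1}|Y|$.
\end{proof}

\section{Ising Models with Impurities on Random Regular Bipartite Graphs}\label{sec:phases}

In this section $G$ is bipartite and the background is in the non-uniqueness regime.
We reverse the spins on $V_R$ and study the phase $M\ge0$. The other phase is symmetric.

For $s\ge0$, let $\mu_s$ be the ferromagnet with field $h+s$ on $V_L$ and $-h$ on $V_R$.
The parameter $s$ will be used for interpolation.
A \emph{perturbation} of $\mu_s$ is obtained by choosing at most $n/\ln n$ vertices, changing their fields or pinning them, and deleting any of their edges.
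For a perturbation $\nu$, write $\nu^+=\nu(\,\cdot\mid M\ge0)$.

A \emph{left edge} is a directed edge with head in $V_L$.
Two steps of the homogeneous recursion for $\mu_s$ at a left edge give the map $F+s$.
The derivative $F'=\Gamma\circ g$ is strictly unimodal.
It exceeds $1$ at $x_0$ and equals $1$ somewhere in $(x_0,x^+)$.
We can therefore fix $\eta>0$ with
\begin{equation}\label{eq:stable}
\sup\{F'(x):x\ge x^+-2\eta\}<1 .
\end{equation}

\subsection{Bad edges}
Given $\sigma$, set $y_0(e)=\pm\infty$ according to the spin at the head of $e$, and define
\[
y_{j+1}(e)=\pm h+\sum_{e'\text{ successor of }e}g(y_j(e')),
\]
with the sign $+$ for left edges.
Thus $y_j(e)$ is the background message computed from the spins at depth $j$, and it is increasing in $\sigma$.
For even $j\ge2$, call a left edge \emph{$j$-bad} if $y_j(e)<x^+-\eta$.
For such $j$ and every left edge we have $y_j(e)\le F^{j/2}(\infty)$, and this bound decreases to $x^+$.

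Choose an even $\ell_1$ with $F^{\ell_1/2}(x^+-\eta)-120dJ\theta^{\ell_1}\ge x^+-\eta$.
Changing one message at depth $\ell_1$ within its range moves $y_{j+\ell_1}(e)$ by at most $2dJ\theta^{\ell_1}$. Hence
\begin{equation}\label{eq:witness}
\text{a $(j+\ell_1)$-bad edge has at least $60$ $j$-bad descendants at depth $\ell_1$.}
\end{equation}
Take $\Phi$ and $\eps_1$ from Lemma~\ref{lem:extinction}.
Let $\ell_0$ be a sufficiently large even constant, and define
\[
\cG=\{M\ge m/2,\text{ and at most $\eps_1n$ edges are $\ell_0$-bad}\}.
\]

\begin{lemma}\label{lem:macro}
There is $c>0$ such that, with high probability, every perturbation $\nu$ of every $\mu_s$ satisfies
\[
\nu(\{M\ge-m/2\}\setminus\cG)\le\e^{-cn}\,\nu(M\ge0).
\]
If $s\ge1$, then also $\nu(M<0)\le\e^{-cn}$.
\end{lemma}
\begin{proof}
Define the increasing event $\cG'$ like $\cG$, with $2m/3$ and $\eps_1/2$ in place of $m/2$ and $\eps_1$.
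Fix a small $\delta>0$ and first consider $\mu_0$.
Let $\hat\sigma_v$ be the conditional mean of $\sigma_v$ given the spins at distance more than $\ell_0$ from $v$.
Split $V$ into $O(1)$ classes whose members are at pairwise distance more than $2\ell_0+2$.
Within a class, the variables $\sigma_v-\hat\sigma_v$ are conditionally independent and centered.
By Hoeffding's inequality, $|\sum_v(\sigma_v-\hat\sigma_v)|\le\delta n$ except with probability $\e^{-\Omega(n)}$.

Suppose that the ball of radius $\ell_0+1$ around $v$ is a tree.
Then $\hat\sigma_v=\tanh(\pm h+\sum_{w\sim v}g(y_{\ell_0}(v,w)))$.
For large $\ell_0$, this is at most $m_L+\delta$ on $V_L$ and at most $m_R+\delta$ on $V_R$.
If $v$ is the tail of an $\ell_0$-bad edge, the bound improves by a positive constant independent of $\delta$ and $\ell_0$.
So $M\ge m-\delta$ forces the number of $\ell_0$-bad edges to be $O(\delta n)$.
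By Proposition~\ref{prop:phases}, there is $c_1\in(0,1)$ such that, except with probability $\e^{-c_1n}$, either $\sigma$ lies in the negative window, or it lies in both the positive window and $\cG'$.

Let $s_0=c_1/4$.
For $s\le s_0$, passing from $\mu_0$ to $\mu_s$ changes ratios of probabilities by at most $\e^{s_0n}$. Hence
\begin{equation}\label{eq:macro}
\mu_s(\{M\ge-2m/3\}\setminus\cG')\le\e^{-\Omega(n)}\mu_s(\cG').
\end{equation}
At $s=s_0$ the negative window is exponentially unlikely too, because $M_L$ is smaller there by about $2m$.
So $\mu_{s_0}(\cG')\ge1-\e^{-\Omega(n)}$.
By (F1), this bound and~\eqref{eq:macro} hold uniformly for $s\ge s_0$.

Finally, the laws of the unperturbed spins under $\nu$ and $\mu_s$ agree up to a factor $\e^{o(n)}$.
The remaining spins change $nM$ and the number of $\ell_0$-bad edges by $o(n)$.
The slack in~\eqref{eq:macro} absorbs both errors.
\end{proof}

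In particular, shifting the threshold in the event $M\ge0$ by $o(1)$ changes its weight by a factor $1+O(\e^{-cn})$.

\subsection{Confinement of bad edges}
Put $i=\lceil\ln\ln n\rceil$ and $L=\ell_0+i\ell_1$.

\begin{proposition}\label{prop:confine}
Fix $a<1$. With high probability, the following holds for every $S\subseteq V$ with $|S|\le n^a$.
There is a set $X$ of at most $n^{a+o(1)}$ directed edges such that every model $\nu$ obtained from some $\mu_s$ by changing the fields on $S$ satisfies
\[
\nu^+(\text{some edge outside $X$ is $L$-bad})\le\e^{-\ln^3n}.
\]
Moreover, $X$ contains the set $S'$ of edges whose head has a cycle or a vertex of $S$ in its ball of radius $2L+1$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sparse}(3), $|S'|\le n^{a+o(1)}$.
Let $\cB$ be the random set of $L$-bad edges.
On $\cG$, property~\eqref{eq:witness} and Lemma~\ref{lem:extinction} give $|\cB|=o(n)$.
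For a set $Y$, let $A(Y)$ be the set of edges with a descendant in $Y$ at depth $\ell_0$.
Call the edges of $A(\cB)$ \emph{shadowed}.

Fix a left edge $e\notin S'$.
Its descendants to depth $2L$ form a tree without impurities.
Condition on all spins except those in this tree at depths $L-\ell_0,\dots,2L-1$.
This determines which descendants $f$ at depth $L-\ell_0$ are shadowed, and it makes their subtrees independent.
We claim that an unshadowed $f$ is $\ell_0$-bad with conditional probability at most $q=\e^{-1}d^{-2\ell_1}$.

By (F1), it is enough to prove the claim for $s=0$.
We may also delete the edge $f$, at the cost of a factor $\e^{2J}$.
The conditional mean of $\tanh y_{\ell_0}(f)$ is then $\tanh y_{\ell_0+L}(f)$.
Since $f$ is unshadowed, $y_{\ell_0+L}(f)\ge F^{\ell_0/2}(x^+-\eta)$.
On the other hand, $y_{\ell_0}(f)\le F^{\ell_0/2}(\infty)$ always.
Both bounds tend to $x^+$ as $\ell_0\to\infty$, so Markov's inequality proves the claim for large $\ell_0$.

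A \emph{$k$-tree} at $e$ is obtained by choosing $k$ descendants at depth $\ell_1$, then $k$ such descendants of each of them, and so on for $i$ rounds.
There are at most $d^{2\ell_130^i}$ $30$-trees at $e$.
So, with conditional probability at least $1-\e^{-30^i}$, none of them has all its leaves unshadowed and $\ell_0$-bad.
The free spins change $M$ by only $o(1)$.
By Lemma~\ref{lem:macro}, the failure probability under $\nu^+$ is therefore at most $2\e^{-30^i}$.
Since $30^i\ge(\ln n)^{3.4}$, with $\nu^+$-probability at least $1-\e^{-\ln^3n}$ the event $\cG$ holds and no left edge outside $S'$ fails.

Work on this event, and let $e\in\cB\setminus S'$.
By~\eqref{eq:witness}, there is a $60$-tree at $e$ whose leaves are all $\ell_0$-bad.
Taking majorities from the leaves upward gives a $30$-subtree whose leaves are all shadowed or all unshadowed.
The second case has been excluded. Therefore
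\[
\cB\subseteq\Psi(\cB),\qquad\text{where }\ \Psi(Y)=S'\cup\Phi^i(A(Y)).
\]

Consider the family of sets $Y$ with $Y\subseteq\Psi(Y)$ and $|Y|\le\eps_1d^{-\ell_0}n$.
It depends only on $G$ and $S$.
By Lemma~\ref{lem:extinction}, each member satisfies $|Y|\le|S'|+|Y|/2$, so $|Y|\le2|S'|$.
As $\Psi$ is monotone, the family is closed under unions.
Its largest member $X$ contains both $S'$ and $\cB$.
\end{proof}

\section{Design of Our Approximate Algorithm}\label{sec:alg}

The algorithm evaluates~\eqref{eq:weitz} to logarithmic depth.
In the non-uniqueness regime it does so once for each phase, using the extreme boundary condition for that phase.
Let $S$ be the set of impurities, with $|S|\le n^a$ and $a<a_*$.

\subsection{The uniqueness regime}

\begin{lemma}\label{lem:unique}
In the uniqueness regime, the following holds with high probability.
For every choice of impurities and every pinning, each marginal can be computed within $\eps$ in time polynomial in the input size and $1/\eps$.
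\end{lemma}
\begin{proof}
Truncate~\eqref{eq:weitz} at depth $t$, treating pinned vertices as leaves with infinite messages.
Measure errors after applying the bounded map $\phi(x)=\int_0^x\sqrt{g'(z)}\,dz$.
By the mean value theorem, the error at a non-root node is at most $\sum_jc_j\eps_j$.
Here the $\eps_j$ are the errors at its children, and $c_j=\sqrt{g'(x)g'(x_j)}$ at some intermediate input.
Each $c_j$ is at most $\theta$.
By Lemma~\ref{lem:contraction}, $\sum_jc_j\le\alpha$ unless the node is an impurity.

By induction, a node with last edge $e$ and $j$ levels below it has error $O((\cT^j\one)(e))$.
Since $|g(x)-g(x')|\le|\phi(x)-\phi(x')|$, Proposition~\ref{prop:decay} bounds the error at the root by $O(n\zeta^t)$.
Depth $t=O(\ln(n/\eps))$ suffices.
\end{proof}

\subsection{The non-uniqueness regime}
We return to the setting of Section~\ref{sec:phases}.

\begin{lemma}\label{lem:nonunique}
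With high probability, the following holds for every fixed $C$.
For every $\nu$ obtained from some $\mu_s$ by changing at most $n^a$ fields, each $\E_{\nu^+}[\sigma_v]$ can be computed within $n^{-C}$ in polynomial time.
\end{lemma}
\begin{proof}
Run the ferromagnetic form of~\eqref{eq:weitz} from $v$ to depth $t=\Theta(\ln n)$, with the value $+\infty$ at depth $t$.
Each node corresponds to a vertex $u$ and a perturbation $\nu'$, whose weights differ from those of $\nu$ by a factor $\e^{O(t)}$.
Call $\artanh\E_{\nu'^+}[\sigma_u]$ the \emph{true value} of the node.

The true values satisfy the recursion up to an additive error $O(\e^{-cn})$.
Indeed, the telescoping product remains exact when all partition functions are restricted to one fixed event.
The only error arises because $\sigma_u$ shifts $M$ by $O(1/n)$, and Lemma~\ref{lem:macro} controls this shift.
The recursion is monotone, so each computed value is at least the true value minus $o(1)$.

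For a self-avoiding path $v=v_0,\dots,v_t$, let $w_j$ be the maximum of $g'$ between the true and computed values at its $j$th node.
Then $w_j\le\theta$, and the error at the root is at most
\begin{equation}\label{eq:error}
\e^{-\Omega(n)}+2J\sum_{v_0,\dots,v_t}\ \prod_{j=1}^{t-2}\sqrt{w_jw_{j+1}} .
\end{equation}

Call $j$ a \emph{return} if a walk of at most $2L$ steps following $(v_{j-1},v_j)$ reaches one of $v_0,\dots,v_{j-1}$.
A path has only $O(L)$ returns.
To see this, choose $q$ returns that are pairwise more than $2L$ apart, and add their walks to the path.
The walk for $j$ first leaves the path at one of $v_j,\dots,v_{j+2L}$.
So the union has at least $q-1$ vertices of degree at least $3$, and at most two of degree $1$.
It has at most $t+1+2Lq$ vertices and is $\Omega(\ln n)$-sparse.
Thus $q-3=O((t+Lq)/\ln n)$, which gives $q=O(1)$.

Take $X$ from Proposition~\ref{prop:confine}, and let $\ell_2$ be a large constant.
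Call an index $1\le j\le t-\ell_2-2$ \emph{regular} if it is not a return and $v_j$ is at distance more than $\ell_2+1$ from the heads of $X$.
Consider a node that lies $\ell_2$ or $\ell_2+1$ levels below a regular index and whose last edge $e$ is a left edge.
In its model $\nu'$, the edge $e$ is deleted, and the descendant tree of $e$ to depth $L$ is as in $\mu_s$.
So the mean spin at the head of $e$, given the spins at depth $L$ and outside the tree, is at least $\tanh y_L(e)$.
By Lemma~\ref{lem:macro}, this inequality can be averaged under $\nu'^+$ with error $O(\e^{-cn})$.
Since $e\notin X$, the edge $e$ is $L$-bad with $\nu'^+$-probability at most $\e^{O(t)-\ln^3n}=o(1)$.
Hence the true and computed values at this node both exceed $x^+-2\eta$.

By~\eqref{eq:stable}, $F+s$ is a contraction of $[x^+-2\eta,\infty)$ into itself, uniformly in $s$, and its range has bounded length.
Let $x_s$ be its fixed point there.
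By monotonicity, for large $\ell_2$ both values at a regular index are arbitrarily close to $x_s$ on $V_L$, and to $-h+dg(x_s)$ on $V_R$.
Now
\[
d^2g'(x_s)\,g'(-h+dg(x_s))=F'(x_s),
\]
and $\ln g'$ is Lipschitz.
So there is a constant $\theta_0<1/d<\theta$ such that $\sqrt{w_jw_{j+1}}\le\theta_0$ whenever $j$ and $j+1$ are both regular.

Let $S^*$ be the set of vertices within distance $\ell_2+2$ of the heads of $X$, so $|S^*|\le n^{a+o(1)}$.
Apart from $O(L)$ indices, the $j$th factor in~\eqref{eq:error} is at most $\theta_0$ whenever $v_j\notin S^*$.
The exceptional indices cost a factor $\e^{O(L)}=n^{o(1)}$.
Apply Proposition~\ref{prop:decay} to $S^*$, with $\alpha=d\theta_0$ and an exponent in $(a,a_*)$.
It bounds~\eqref{eq:error} by $\e^{-\Omega(n)}+n^{1+o(1)}\zeta^t$, which is below $n^{-C}$ for a suitable $t=O(\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:bip}(1) and~\ref{thm:reg}(1)]
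In the uniqueness regime, pin the vertices one at a time, each to the spin with the larger estimated conditional probability.
These probabilities are at least $1/3$.
Lemma~\ref{lem:unique}, with accuracy $O(\eps/n)$, therefore approximates the probability of the final configuration.
Dividing its weight by this probability gives an FPTAS.

In the bipartite non-uniqueness regime, add $s$ to all fields on $V_L$, and let $Z^+(s)$ be the total weight of the event $M\ge0$.
The derivative of $\ln Z^+(s)$ is $\sum_{v\in V_L}\E_{\nu^+}[\sigma_v]$, and the second derivative is at most $n^2$.
Let $s_1=n+\max_v|h_v|$.
By Lemma~\ref{lem:macro}, $Z^+(s_1)$ is within a factor $1\pm\e^{-\Omega(n)}$ of the weight of the configurations that are $+1$ on $V_L$.
That weight is an explicit product.
A Riemann sum over $[0,s_1]$ with polynomially many points, evaluated by Lemma~\ref{lem:nonunique}, gives $\ln Z^+(0)$ to any inverse-polynomial accuracy.
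Exchanging the two sides gives the weight of $M\le0$ in the same way.
The overlap $M=0$ is negligible by Lemma~\ref{lem:macro}, so we output the sum.
\end{proof}

\section{Hardness above the Threshold}\label{sec:hard}

Now let $a_*<a<1$, so that $\tau<1/2$ and $d\theta>1$.
Fix $b\in(a_*,a)$ and set
\[
\delta=\tfrac1{20}(a-b),\qquad D=\big\lfloor\tfrac{1+b}2\log_dn\big\rfloor,\qquad r=\lfloor\delta\log_dn\rfloor,\qquad\rho=d^{2D}/n .
\]
Then $\rho=\Theta(n^b)$ and $d^D\le n^{1-10\delta}$. The condition $b>a_*$ gives
\begin{equation}\label{eq:super}
\rho\,\theta^{2D}=\Theta\big(n^{b-\tau(1+b)}\big)=n^{\Omega(1)} .
\end{equation}

\subsection{Bundles of paths}
Fix in advance a set $\cR$ of $2\lfloor n^\delta/2\rfloor$ vertices, called \emph{roots}.
In the bipartite case, half of them lie on each side.
A \emph{port} is a half-edge at a root.
Two ports are \emph{linkable} if their roots are distinct and, in the bipartite case, on opposite sides.
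A \emph{$(p,q)$-path} is a path of length $2D+1$ from port $p$ to port $q$ with no root in its interior.

An \emph{ear} of such a path $P$ is a path or cycle, edge-disjoint from $P$, that starts on $P$, ends in $V(P)\cup\cR$, and otherwise avoids that set.
We call $P$ \emph{clean} if it has no ear of length at most $D+2r$, and no cycle of length at most $2r$ comes within distance $r$ of $P$.
The \emph{bundle} of $(p,q)$ is the union of all clean $(p,q)$-paths.
It can be found in polynomial time.

\begin{lemma}\label{lem:structure}
Two distinct clean paths meet only in common initial segments from a root, of length at most $D-2r$.
If $H$ is a union of clean paths and $U=V(H)$, then $G[U]=H$.
Moreover, each vertex at distance $j\in[1,r-1]$ from $U$ has one neighbor at distance $j-1$ and $d$ neighbors at distance $j+1$.
\end{lemma}
\begin{proof}
From a common vertex of $P$ and $P'$, follow $P'$ to its nearer end.
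If this used an edge outside $P$, it would produce an ear of length at most $D$.
So the common vertex lies on a common initial segment.
If a maximal such segment has length $j$, then the rest of $P'$ contains an ear of length at most $2D+1-j$.
Hence $j\le D-2r$.

Suppose that a path of length at most $2r$, with no edge in $H$ and no interior vertex in $U$, joins a vertex of $P$ to a vertex of $P'$.
Continuing along $P'$ toward its nearer end gives an ear of $P$ of length at most $D+2r$.
So no such path exists.
There is also no cycle of length at most $2r$ within distance $r$ of $U$.
The remaining claims follow by considering a breadth-first forest grown from $U$.
\end{proof}

In particular, bundles without a common port meet only at roots.
Each vertex of $H$ belongs to a tree of depth $D$ around one root, and the remaining edges join leaves of these trees.
So $H$ is bipartite whenever the graph of linked roots is bipartite.

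\begin{proposition}\label{prop:bundle}
There is a constant $\kappa>0$ such that the following hold with high probability.
There are at most $n^{b+3\delta}$ clean paths in total.
For every linkable pair of ports, the zero-field model on its bundle satisfies $\E[\sigma_u\sigma_v]\le-\kappa$, where $u$ and $v$ are the two roots.
\end{proposition}
\begin{proof}
We work in the pairing model. Fix linkable ports $p$ and $q$.
A $(p,q)$-path is specified by one of $d$ choices at each interior vertex, and its last pairing must hit $q$.
So the expected number of $(p,q)$-paths is $O(\rho)$, and Markov's inequality gives the first claim.
Count in the same way a path together with an ear, or with a path leading to a short cycle.
The expected number of unclean $(p,q)$-paths is then at most
\begin{equation}\label{eq:unclean}
O(\rho)\cdot\frac{Dd^{D+2r}(n^\delta+D)+Drd^{3r}}n\le\rho\,n^{-7\delta+o(1)} .
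\end{equation}

Next, grow trees from $p$ and $q$ for $D$ generations.
To expand an unpaired half-edge, reveal its partner.
If the partner lies at a new vertex outside $\cR$, the other $d$ half-edges there become its children.
The potential half-edges of generation $D$ in each tree are indexed by words in $[d]^D$.
Call a word \emph{alive} if its half-edge exists and is still unpaired at the end.
Only $O(d^D)$ pairs are revealed, so a given word is alive with probability $1-O(Dd^D/n)$.
With probability $1-n^{-10\delta+o(1)}$, at least half of the words in each tree are alive.

Call a pairing between alive half-edges of the two trees a \emph{link}.
Each link gives a $(p,q)$-path.
Reveal, one at a time, the partners of $\lfloor d^D/8\rfloor$ unpaired alive half-edges of the first tree.
Each forms a link with conditional probability $\Omega(d^D/n)$.
By the Chernoff bound and~\eqref{eq:unclean}, with probability $1-n^{-7\delta+o(1)}$ the set $\mathcal P$ of links with clean paths has size $\Omega(\rho)$.

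For given prefixes of lengths $j$ and $j'$, the number of links whose two words extend them is dominated by a binomial variable of mean at most $\rho d^{-j-j'}$.
Except with probability $\e^{-\Omega(\ln^2n)}$, all these numbers are at most $6\rho d^{-j-j'}+\ln^2n$.
There are $O(n^{2\delta})$ pairs of ports, so with high probability all the bounds above hold for every pair.

Now fix $G$ and perform bond percolation with parameter $\theta$.
Let $Y$ count the open paths from $\mathcal P$, so that $\E Y=|\mathcal P|\theta^{2D+1}$.
If the words of two links have longest common prefixes of lengths $j$ and $j'$, their paths share at most $j+j'+2$ edges. Therefore
\[
\frac{\E Y^2}{(\E Y)^2}\le\frac1{|\mathcal P|}\sum_{j,j'=0}^D\theta^{-j-j'-2}\big(6\rho d^{-j-j'}+\ln^2n\big)
=O\Big(1+\frac{\ln^2n}{\rho\,\theta^{2D}}\Big)=O(1),
\]
by $d\theta>1$ and~\eqref{eq:super}.
So $u$ and $v$ are connected with probability $\Omega(1)$.
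They lie on opposite sides of the bipartite bundle, and (F3) finishes the proof.
\end{proof}

\subsection{Simulating an arbitrary Ising model}
Let $N=\lfloor n^{c_0}\rfloor$, where $c_0>0$ is so small that $N^{56}\le n^\delta/4$ and $\theta^r\le N^{-30}$.
A \emph{target} is a sum
\[
\cZ=\sum_{\xi\in\{\pm1\}^k}\exp\Big(\sum_{i<j}K_{ij}\xi_i\xi_j+\sum_ib_i\xi_i\Big),\qquad k\le N,\quad\sum_{i<j}|K_{ij}|+\sum_i|b_i|\le N .
\]
When $G$ is bipartite we require $K_{ij}\ge0$.

\begin{proposition}\label{prop:simulate}
Let $G$ satisfy Proposition~\ref{prop:bundle}.
Given a target, a randomized polynomial-time algorithm finds the vertex set $U$ of a union of clean paths, fields $\bh'\in[-1,1]^U$, and a number $C_0$, such that
\[
Z_{G[U]}(\bh')=\big(1+O(N^{-2})\big)\,C_0\,\cZ
\]
with probability $1-o(1)$. If every $b_i$ is zero, then $\bh'=0$.
\end{proposition}
\begin{proof}
\emph{Step 1: collective spins.}
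For each $i\le k$, reserve one root as a \emph{hub} and $N^{54}$ roots as its \emph{terminals}.
In the bipartite case, terminals lie in $V_L$ and hubs in $V_R$.
Cluster $i$ is the union of the bundles from one port of the hub to the first ports of its terminals.
The clusters are disjoint and bipartite.
Let $\nu_i$ be the zero-field measure on cluster $i$, and let $X_i$ be the average spin of its terminals.
The law of $X_i$ is symmetric.
By (F2), $\E[X_i\sigma_{\rm hub}]\le-\kappa$, so $\E X_i^2\ge\kappa^2$.

\emph{Step 2: making the collective spins two-valued.}
The function $\psi_i(A)=\ln\E_{\nu_i}\exp(AX_i^2)$ is convex, with slope in $[\kappa^2,1]$ for $A\ge0$.
The tilt adds ferromagnetic couplings between terminals, so $\psi_i(A)$ can be estimated by (F4).
Let $z_j$ be the slope of the secant of $\psi_i$ over $[jN^5,(j+1)N^5]$.
Some $1\le j\le N^3$ satisfies $z_j-z_{j-1}\le N^{-3}$.
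From estimates of the slopes we find such a $j$ with the weaker bound $5N^{-3}$, and a number $w_i>0$ with $|w_i^2-z_j|\le N^{-3}$.

Set $A_{ii}=jN^5$.
Under $\nu_i$ tilted by $\exp(A_{ii}X_i^2)$, we have
\[
\E\exp(N^5X_i^2)=\exp(N^5z_j),\qquad\E\exp(-N^5X_i^2)=\exp(-N^5z_{j-1}).
\]
By Markov's inequality, $|X_i^2-w_i^2|\le7N^{-3}$ except with probability $2\e^{-N^2}$.
On this event, $X_i/w_i$ is within $O(N^{-3})$ of a uniformly random sign.

For $i<j$ set $A_{ij}=K_{ij}/(w_iw_j)$, and set $B_i=b_i/w_i$.
These coefficients have total absolute value $O(N)$.
So the exceptional events contribute at most $\e^{-N^2+O(N)}$ under the tilted measures, while $2^{-k}\cZ\ge1$ by Jensen's inequality.
With $\nu=\bigotimes_i\nu_i$, we conclude that
\begin{equation}\label{eq:ideal}
\E_\nu\exp\Big(\sum_{i\le j}A_{ij}X_iX_j+\sum_iB_iX_i\Big)=\big(1+O(N^{-2})\big)\,2^{-k}\cZ\prod_i\e^{\psi_i(A_{ii})} .
\end{equation}
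Let $\bh'$ equal $B_i/N^{54}$ on the terminals of cluster $i$, and $0$ elsewhere.

\emph{Step 3: sampling the interactions.}
For each $i\le j$, sample $N^{24}$ pairs $e=(x,y)$, where $x$ and $y$ are independent uniform terminals of clusters $i$ and $j$.
Give each pair the coupling $J_e=A_{ij}/N^{24}$, so that $|J_e|\le N^{-16}$.
There are at most $N^{26}$ pairs.
With probability $1-O(N^{-2})$, all the sampled terminals are distinct.

For a fixed $\sigma$, the error
\[
Y(\sigma)=\sum_{e=(x,y)}J_e\sigma_x\sigma_y-\sum_{i\le j}A_{ij}X_iX_j
\]
is a sum of independent centered variables, and $\sum_eJ_e^2\le N^{-6}$.
Hoeffding's lemma gives $\E\,\e^{2Y}\le\exp(2N^{-6})$, and Jensen's inequality gives $\E\,\e^Y\ge1$.
Thus $\E|\e^{Y(\sigma)}-1|=O(N^{-3})$.
Average over $\sigma$ with the weights in~\eqref{eq:ideal} and apply Markov's inequality.
With probability $1-O(1/N)$, replacing the quadratic form in~\eqref{eq:ideal} by the sampled couplings changes the left side by a factor $1\pm N^{-2}$.

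\emph{Step 4: wires.}
We realize each pair $e=(x,y)$ with $J_e\ne0$ using the second ports of $x$ and $y$.
If $J_e<0$, which happens only in the non-bipartite case, we use the bundle between these ports.
If $J_e>0$, we take a new root $z$ (in $V_R$, if $G$ is bipartite) and use bundles from two different ports of $z$ to $x$ and to $y$.
Correlations multiply in series.
So in both cases the network is bipartite, and the correlation of $x$ and $y$ in it has the sign of $J_e$ and absolute value at least $\kappa^2$.

Remove the paths of the bundle at $x$ and insert them again one at a time.
By Lemma~\ref{lem:structure}, each insertion adds a path of length greater than $4r$ whose interior vertices are new.
Summing out these vertices multiplies every weight by a constant times $1\pm\theta^{4r}$.
So the correlation starts at $0$ and moves in steps of size $O(\theta^{4r})$.
Using (F4), we stop at a network whose correlation is $t_e=\tanh J_e+O(N^{-30})$.
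Let $Z_e$ be its partition function. Summing out all its vertices other than $x$ and $y$ gives
\[
\frac{Z_e}4(1+t_e\sigma_x\sigma_y)=\big(1+O(N^{-30})\big)\frac{Z_e}{4\cosh J_e}\,\e^{J_e\sigma_x\sigma_y}.
\]

Let $U$ be the vertex set of all clusters and wires.
By Lemma~\ref{lem:structure}, $G[U]$ is their union, and they meet only at terminals.
The claim follows with $C_0$ an estimate of the product of $2^{-k}$, the factors $\e^{\psi_i(A_{ii})}$, the factors $Z_e/(4\cosh J_e)$, and the partition functions of the clusters.
By (F4), this product can be estimated with relative error $N^{-2}$.
\end{proof}

\subsection{The reductions}

\begin{proof}[Proof of Theorems~\ref{thm:bip}(2) and~\ref{thm:reg}(2)]
Take $U$ from Proposition~\ref{prop:simulate}.
We first separate $U$ from the background using bounded fields.
Let $U'$ be the set of vertices at distance $1,\dots,r-1$ from $U$.
Then $|U\cup U'|=O(n^{b+4\delta}\ln n)\le n^a$.
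Give $U'$ a constant field $h_*>\Delta J$ so large that $dg'(h_*-\Delta J)\le d^{-4/\delta}$.

By Lemma~\ref{lem:structure}, $U'$ consists of $d$-ary trees, each attached to $U$ by one edge.
Fix the spins outside $U\cup U'$ and sum out $U'$.
This produces a factor that does not depend on the spins of $U$, together with an extra field at each $u\in U$.
By the choice of $h_*$, this field is $\varphi_u+O(n^{-4})$, where $\varphi_u$ is its value when all outside spins are $+1$.
The numbers $\varphi_u\in[-\Delta J,\Delta J]$ are given by the tree recursion.
For any $\bh''\in\mathbb R^U$, let $\bh$ equal $\bh''-\varphi$ on $U$, $h_*$ on $U'$, and $h$ elsewhere. Then
\[
Z_G(\bh)=\big(1+O(n^{-3})\big)\,C_1\,Z_{G[U]}(\bh''),
\]
where $C_1$ does not depend on $\bh''$.
We make two queries, with $\bh''=\bh'$ and with $\bh''\equiv h_*$, rounding the fugacities to nearby rationals.
For the second choice, \eqref{eq:weitz} contracts at every node, so $Z_{G[U]}(\bh'')$ has an FPTAS.
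The ratio of the two answers therefore approximates $Z_{G[U]}(\bh')$, and hence $\cZ$.

It remains to choose the targets. Let $K=\lfloor N^{1/4}\rfloor$, and let $H$ be a graph on $k\le K$ vertices.

For $\BIS$, let $H$ be bipartite.
Call a left vertex occupied if its spin is $+1$, and a right vertex occupied if its spin is $-1$.
For each edge $ij$ with $i$ on the left, include the term $K(\xi_i\xi_j-\xi_i+\xi_j)$.
It equals $-3K$ if both ends are occupied, and $K$ otherwise.
The couplings are nonnegative, and $\e^{-K|E(H)|}\cZ$ is the number of independent sets of $H$, up to an additive error $2^k\e^{-4K}$.
This proves Theorem~\ref{thm:bip}(2).

For $\NP$-hardness, put $K_{ij}=-K$ on the edges of $H$ and use no fields.
If the maximum cut of $H$ has size $\mathrm{mc}(H)$, then
\[
0\le\ln\cZ-K\big(2\,\mathrm{mc}(H)-|E(H)|\big)\le k\ln2 .
\]
So answers accurate within a factor $\e^{K/10}$ determine $\mathrm{mc}(H)$.
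In this case $\bh'=0$.
If $\partial U$ is the set of vertices at distance $1$ from $U$, then $Z_{G[U]}(0)=Z_{G-\partial U}(0)/Z_{G-(U\cup\partial U)}(0)$.
This gives the statement about vertex deletions and proves Theorem~\ref{thm:reg}(2).
\end{proof}

\appendix
\section{Equivalence of Models}\label{app:equiv}
Identify $A\subseteq V$ with its indicator vector $\chi$, and put $\sigma=2\chi-1$.
Then $-J\sigma_u\sigma_v=-4J\chi_u\chi_v+2J(\chi_u+\chi_v)-J$.
On a $\Delta$-regular graph this gives
\[
Z_G(\bh)=\exp\Big(-J|E|-\sum_vh_v\Big)Z_G(\bl,\beta),\qquad\beta=\e^{-4J},\quad\lambda_v=\e^{2h_v+2J\Delta}.
\]
In particular, $\tanh J$ equals the parameter $\theta$ in~\eqref{eq:exponent}, and bounded fields correspond to fugacities in a fixed interval $[1/\Lambda,\Lambda]$.

\section{Proofs of Preliminary Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $y$ be the average of the numbers $g(x_i)$.
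Since $\sqrt k$ is concave, the sum in the lemma is at most $\sqrt{\Gamma(y)}$.
We show that $\Gamma\le dg'(x_0)$.
If $h=0$, then $x_0=0$ and $\Gamma\le(d\theta)^2=(dg'(x_0))^2$.
Otherwise we may assume $h>0$ by symmetry, and then $x_0>0$.
Write $y=g(z)$ and $x=h-dy$. By~\eqref{eq:gprime},
\[
(\ln\Gamma)'(y)=\frac2{\sinh2J}\big(dg'(x)\sinh2x-\sinh2z\big).
\]
This is positive at $z=0$ and negative at $z=x_0$.
By log-concavity, the maximum of $\Gamma$ occurs at a point with $0<z<x_0<x$ and $dg'(x)\sinh2x=\sinh2z$.
There,
\[
\Gamma=\frac{dg'(z)\sinh2z}{\sinh2x}\le dg'(x_0),
\]
because $g'(z)\sinh2z$ is increasing in $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Consider a minimal subgraph that is not $\ell$-sparse, with $k\le nd^{-(1+\eps)\ell}$ vertices.
It is connected, has minimum degree at least $2$, and has $k+x$ edges, where $x=\lfloor k/\ell\rfloor+1$.
Thus $x\le k<\ell x$.
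It consists of $j\le2x$ vertices of degree at least $3$, joined by $j+x$ paths.

To specify such a subgraph, we choose these $j$ vertices, the first half-edge of each path, the lengths of the paths, and the outgoing half-edge at each interior vertex.
Follow the paths in the pairing model.
The last pairing of each path must land at one of the $j$ vertices, which has conditional probability at most $\Delta j/n$.
So the expected number of these subgraphs, for given $\ell$ and $x$, is at most
\[
\sum_{j=1}^{2x}\Big(\frac{\e n}j\Big)^j2^{\Delta j}\binom{(\ell+1)x}{j+x}d^{\ell x}\Big(\frac{\Delta j}n\Big)^{j+x}\le\Big(\frac{C\ell^3d^\ell x}n\Big)^x
\]
for a constant $C$.
For $\ell\ge\ell_\eps$ this is at most $d^{-\eps\ell x/2}$, and for fixed $\ell$ and $x$ it tends to $0$.
By dominated convergence, the sum over $\ell$ and $x$ is $o(1)$. This proves (1).

If a ball of radius $t$ contains two cycles, then it contains a subgraph with at most $4t+1$ vertices and more edges than vertices.
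For $t\le\frac1{10}\log_dn$, this contradicts (1) with $\eps=1/2$ and $\ell=\lfloor\frac12\log_dn\rfloor$, which proves (2).
Finally, for $j=O(\sqrt{\ln n})$ the expected number of cycles of length $j$ is $O(d^j)$.
Markov's inequality then gives (3).
\end{proof}

\end{document}
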